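# The best order of approximation by iterated generalized Bernstein functions of compound Poisson type, with an application to density estimation

Claude

*Autonomous unpublished manuscript*

We study the combinations $I-(I-B_n)^r$ when $r$ grows with $n$. The operators $B_n$ are generalized Bernstein operators on $[0,\infty)$ generated by compound Poisson lattice distributions with exponential tails, and errors are measured on a compact interval not containing $0$. Among all $r\le e^{\delta n}$, with $\delta>0$ small, the best order on the Hölder class of order $\alpha$ is $n^{-\alpha(1-1/\ell)+o(1)}$. Here $\ell\in\{3,5,7,\dots,\infty\}$ is an invariant of the distribution, and every value occurs. For Szász operators the best order is exactly $n^{-2\alpha/3}\log n$, without restriction on $r$, and instability sets in at $x$ when $\log^3r$ passes $9\pi^2nx/2$. For Lupaş operators the order $n^{-\alpha}\log n$ is reached, which is within a logarithm of the best possible for the nodes $j/n$. We also determine the variance of the associated density estimators in the stable range.

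## 0. Introduction and summary

Let $\{p_{jn}(x)\}$ be the $n$-fold convolution of a lattice distribution with mean $x$, and put

$$B_n(f;x):=\sum_j f\Big(\frac jn\Big)p_{jn}(x),\qquad D_{r,n}:=I-(I-B_n)^r. \tag{0.1}$$

For Bernstein polynomials the operators $D_{r,n}$ were studied by Micchelli [12] and Felbecker [3]. Gawronski and Stadtmüller [5] treated general lattice distributions. They obtained the order $n^{-r}$ for functions with $2r$ derivatives, and they built density estimators whose variance they bounded with a factor $(2^r-1)^2$. The merit of the method is that it uses no nodes other than $j/n$.

For fixed $r$, smoothness $\alpha\le 2r$ yields the order $n^{-\alpha/2}$ (see [6] for Bernstein polynomials), although the spacing of the nodes would permit $n^{-\alpha}$. For fixed $n$ and $r\to\infty$, the iterated Bernstein polynomials tend to the equidistant Lagrange interpolant [14], which is unstable. The behaviour between these extremes has been asked for in [7, Remark 3.4] and [8, Section 1.2]; see also the survey [13].

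How far, then, can iteration improve the order, and does the lattice distribution matter? We answer this for the distributions on the nonnegative integers given by

$$\sum_j p_{j1}(x)e^{-j\theta}=e^{-x\phi(\theta)},\qquad \phi(\theta)=\sum_{k\ge1}\nu_k(1-e^{-k\theta}),\qquad x\ge0. \tag{0.2}$$

Throughout, $\nu_k\ge0$, $\sum k\nu_k=1$, the $\nu_k$ decay exponentially, and $\gcd\{k:\nu_k>0\}=1$. The choice $\nu_1=1$ gives the Szász operators. The choice $\nu_k=2^{-k}/k$ gives the operators of Lupaş [11], [1]. We treat three topics.

(i) *The stable range* (Section 2). For $\log r$ between $\log^3n$ and an explicit upper bound, the Lebesgue function has exact order $\log\log r$. The error on the Hölder class of order $\alpha$ has exact order $(n\log r)^{-\alpha/2}\log\log r$ (Theorem 1).

(ii) *Divergence and the best order* (Section 3). Section 1 attaches an index $\ell$ to $\phi$. For the distributions called regular there, with $\ell<\infty$, we find the threshold of stability together with its constant (Theorem 2). For every distribution (0.2), the best order among $r\le e^{\delta n}$ is $n^{-\alpha(1-1/\ell)+o(1)}$ (Theorem 3). Thus iteration always gains a power of $n$, and the size of the gain depends on the distribution.

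(iii) *Density estimation* (Section 4). In the stable range the variance grows with $r$ only like $\sqrt{\log r}$ (Theorem 4). With Lupaş operators the minimax rate is attained, up to a logarithm, from about the square root of the number of histogram cells used in [5].

The proofs rest on the fact that the iterates of $B_n$ form a critical branching process. The use of the Abel function in the spectral theory of such processes goes back to Karlin and McGregor [9], [10]. We combine it with the Nörlund–Rice integral for alternating binomial sums [4]. Bernstein polynomials and Baskakov operators are not of the form (0.2), and nothing is claimed for them.

## 1. Auxiliary results

Fix $U=[x_1,x_2]$ with $0<x_1<x_2$, and fix $\alpha,\varepsilon>0$. We write

$$X=nx\quad(x\in U),\qquad t=\log r,\qquad a=\tfrac12\sum k^2\nu_k,\qquad b=1-\frac1{6a^2}\sum k^3\nu_k .$$

Thus $\{p_{j1}(x)\}$ has variance $\sigma^2(x)=2ax$, and $b<1$. Positive constants $c,C,\delta$ depend only on $\phi,U,\alpha,\varepsilon$. The constant $\delta$ is small, and $n$ is large.

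Let $\phi_k$ be the $k$-th iterate of $\phi$, and let $H=\{\operatorname{Re}\theta\ge0\}\setminus2\pi i\mathbf Z$. The gcd condition gives $\operatorname{Re}\phi>0$ on $H$.

**Lemma 1.** *There is a function $A$, holomorphic near $H$, with $A\circ\phi=A+1$, $A(\bar\theta)=\overline{A(\theta)}$ and*

$$A(\theta)\sim\frac1{a\theta}+b\log(a\theta)+\sum_{k\ge1}c_k\theta^k,\qquad\theta\to0,\ |\arg\theta|\le3\pi/4, \tag{1.1}$$

*where the $c_k$ are real. For large $R$, its branch near $0$ has an inverse $\eta$ on $\Omega=\{|\arg(w-R)|<2\pi/3\}$, and*

$$\eta(w+1)=\phi(\eta(w)),\qquad \eta(w)=\frac1{aw}\Big(1+O\Big(\frac{\log|w|}{|w|}\Big)\Big). \tag{1.2}$$

*Both expansions may be differentiated. There is $k_0$ such that $\phi_k(\theta)=\eta(A(\theta)+k)$ for all $\theta\in H$ and $k\ge k_0$.*

**Proof.** In the variable $v=1/(a\theta)$, the map $\phi$ reads $v\mapsto v+1+b/v+O(v^{-2})$. We use the classical theorem on Fatou coordinates [2, Theorem 2]. It states that such a map is conjugated to translation by $1$ by a function asymptotic to $v-b\log v+\sum_{k\ge1}c_k'v^{-k}$. This function is univalent in any sector $|\arg v|<\pi-\varepsilon$ for large $|v|$, and its image contains the far part of any smaller sector. It is real on the real axis because $\phi$ is. Cauchy's estimate permits differentiation.

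Next, $G(z)=e^{-\phi(\theta)}$, $z=e^{-\theta}$, is a critical offspring generating function. Its iterates satisfy $|1-G_k(z)|\le2(1-G_k(0))\to0$ for $|z|\le1$. Since $|\phi_{k+1}(\theta)|\le|1-G_k(z)|$, we have $\phi_k\to0$ uniformly on $H$. Now extend $A$ by $A=A\circ\phi_k-k$. ∎

Put $\rho(\xi):=\operatorname{Re}A(i\xi)$ for $0<\xi\le\pi$. The limit $\rho(0+)$ equals $-\infty$, $0$ or $+\infty$ according as $b>0$, $b=0$ or $b<0$.

**Definition.** We call $\phi$ *regular* if $\rho\ge\rho(0+)$ on $(0,\pi]$. In this case (1.1) leaves two possibilities. Either

$$\rho'(\xi)\sim\beta\xi^{\ell-4},\qquad\xi\to0,$$

with $\beta>0$ and an odd integer $\ell\ge3$, or $\rho$ vanishes to infinite order at $0$, and we put $\ell=\infty$. If $\phi$ is not regular we put $\ell=3$. We call $\ell$ the *index* of $\phi$. For regular $\phi$ with $\ell<\infty$ let

$$T(X):=\Big(\frac{\pi}{2a\beta}\Big)^{2/\ell}(aX)^{1-2/\ell}. \tag{1.3}$$

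Every $\phi$ with $b>0$ is regular, with $\ell=3$ and $\beta=b$. For Szász operators $a=1/2$ and $b=1/3$, so $T(X)=(9\pi^2X/2)^{1/3}$. For Lupaş operators $G(z)=1/(2-z)$ and $A(\theta)=\frac12\coth\frac\theta2$, so $\rho\equiv0$ and $\ell=\infty$.

**Lemma 2.** *Every odd $\ell\ge5$ is the index of a regular $\phi$.*

**Proof.** Let $Q(w)$ be the principal part at $-1/4$ of $2(\frac1{16}-w^2)^{(3-\ell)/2}$. Then $\operatorname{Re}Q(iy)=(\frac1{16}+y^2)^{(3-\ell)/2}$.

The function $w=\frac12\frac{1+z}{1-z}$ maps $|z|\le11/5$ onto the exterior of the disc with diameter $(-4/3,-3/16)$. This disc contains $-1/4$ and $-5/4$. Hence for small $\tau>0$ the equation

$$\zeta=\tau\{Q(w)-Q(w+1+\zeta)\}$$

has, by contraction, a holomorphic solution $\zeta=O(\tau)$ on that exterior, with $\zeta=O(w^{-2})$ at infinity.

Define $G$ by $w(G(z))=w+1+\zeta$. Then $G(1)=G'(1)=1$ and

$$\frac1{G(z)}=1+\frac{1-z}{1+\zeta(1-z)}=2-z+O(\tau),\qquad |z|\le11/5 .$$

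So $\log G=-\log(z_0-z)+O(\tau)$ with a holomorphic remainder and a real $z_0=2+O(\tau)$. The Taylor coefficients $\nu_k=z_0^{-k}/k+O(\tau(11/5)^{-k})$, $k\ge1$, are therefore positive, and they define a function $\phi$ as in (0.2).

The function $w+\tau Q(w)=1/\theta+O(\theta)$ solves Abel's equation for $\phi$, which forces $a=1$ and $b=0$. Its difference from $A$ is $\phi$-invariant and tends to $0$ with $\theta$, so it equals $A$. Hence $\rho>0$ and $\rho(\xi)\sim\tau\xi^{\ell-3}$. ∎

For small $\xi>0$, the points $A(-i\xi)$ form a curve $\gamma(y)=h(y)+iy$, $y\ge y_1$, where $\xi=\xi(y)\sim1/(ay)$. Put $u(y):=X\operatorname{Re}\eta'(\gamma(y))$. By Lemma 1, as $y\to\infty$,

$$h'(y)=-(a+o(1))\xi^2\rho'(\xi)=-\frac{b+o(1)}y,\qquad u(y)\sim\frac X{ay^2},\qquad\frac{u'(y)}{u(y)}\sim-\frac2y. \tag{1.4}$$

We fix $y_1$ large, and then $y_2$ much larger. For $t\le\delta X$ define $y_*\gg y_2$, $\Xi$ and $g$ by

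$$u(y_*)=t,\qquad\Xi:=\xi(y_*),\qquad g(y):=\min(1,|y-y_*|)\,|u(y)-t| .$$

Then $\Xi\asymp1/y_*$, and $\Xi\sim\sqrt{t/(aX)}$ as $t/X\to0$. Two consequences of (1.4) will be used. First,

$$u(y)-t\ge(2-o(1))\,t\log(y_*/y),\qquad y_1\le y\le y_*, \tag{1.5}$$

where $o(1)$ is small when $y_1$ is large. Second, for regular $\phi$ with $\ell<\infty$,

$$t|h'(y_*)|\sim\frac\pi2\Big(\frac t{T(X)}\Big)^{\ell/2},\qquad t/X\to0. \tag{1.6}$$

Write $D_{r,n}(f;x)=\sum_jK_jf(j/n)$. By (0.2),

$$M(\theta):=\sum_jK_je^{-j\theta}=\sum_{k=1}^r(-1)^{k-1}\binom rke^{-X\phi_k(\theta)} .$$

With $\theta=-i\xi$ we define

$$m(\xi):=e^{X\theta}M(\theta),\qquad m^*(\xi):=-\theta^{-1}e^{X\theta}\,\partial_XM(\theta).$$

Thus $m(\xi)$ is the value at $x$ of $D_{r,n}$ applied to $e^{in\xi(\cdot-x)}$. Since $m(-\xi)=\overline{m(\xi)}$, and likewise for $m^*$, it suffices to consider $\xi>0$. We always write $w_0=A(\theta)$ and $y_0=\operatorname{Im}w_0$. Let

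$$P(s):=\prod_{k=1}^r\Big(1-\frac sk\Big)^{-1}=\frac{\Gamma(1-s)\Gamma(r+1)}{\Gamma(r+1-s)},\qquad\text{so that}\qquad \frac{P(s)}s=\sum_{k=0}^r\binom rk\frac{(-1)^k}{s-k}.$$

Let $\mathcal C\subset\Omega$ be a path running upwards and avoiding the points $w_0+k$. Suppose that $\phi_k(\theta)=\eta(w_0+k)$ for those points lying to its right. Closing the path on the right gives

$$M(\theta)=\chi e^{-X\theta}+{\sum}'(-1)^{k-1}\binom rke^{-X\phi_k(\theta)}+\frac1{2\pi i}\int_{\mathcal C}\frac{P(w-w_0)}{w-w_0}e^{-X\eta(w)}\,dw. \tag{1.7}$$

Here $\chi=1$ if $w_0$ lies to the right of $\mathcal C$, and $\chi=0$ otherwise. The sum extends over those $1\le k\le r$ for which $w_0+k$ lies to the left.

**Lemma 3.** *Let $\psi<\pi/2$ and $C_0$ be fixed. Let $s=p+iq$ have distance at least $1/4$ from the positive integers, with $|p|\le C_0\log(2+|q|)$.*

(i) *If $|q|\le r^{1/3}$, then $|P(s)|\le Ce^{tp-\psi|q|}$.*

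(ii) *For large $|q|$, we have $|P(s)|\le e^{2|p|t-|q|/2}$ if $|q|<r$, and $|P(s)|\le r!\,|q|^{-r}$ if $|q|\ge r$.*

*In all cases $|P(s)|\le Ce^{2|p|t}$.*

**Proof.** Part (i) and the case of bounded $q$ follow from Stirling's formula. For (ii), use $|1-s/k|\ge|q|/k$ when $k\le|q|$, and $|1-s/k|\ge e^{-2|p|/k}$ when $k>|q|$. ∎

The next lemma says that $D_{r,n}$ acts as a low-pass filter with cut-off $\Xi$. Its hypothesis is that, for fixed $\psi<\pi/2$ and $\kappa<1/2$,

$$t\,(h(y)-\operatorname{Re}w_0)\le\psi|y-y_0|+\kappa g(y)+1\qquad\text{for all }y\ge y_2. \tag{S}$$

**Lemma 4.** *Let $\log^3n\le t\le\delta n$, and let $t\le\sqrt n$ if $b>0$.*

(i) *If* (S) *holds for $w_0=\gamma(y_*/2)$, then $|m(\xi(y_*/2))|\le Ce^{-c\min(t,y_*)}$.*

(ii) *Suppose that* (S) *holds for all $\xi\in(0,\pi]$. Let $\chi$ be the indicator function of $(-\Xi,\Xi)$. Then there is $d$ with $c\sqrt t\le\Xi/d\le Ct$ such that*

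$$|m(\xi)-\chi(\xi)|\le\frac{Cd}{d+\big||\xi|-\Xi\big|},\qquad|m'(\xi)|\le\frac{C\,\Xi}{d\,(\Xi+|\xi|)},\qquad|\xi|\le\pi, \tag{1.8}$$

$$\frac\Xi d\,|m(\xi)-1|+d\,|m'(\xi)|\le C\big(e^{-c\Xi/|\xi|}+e^{-ct}\big),\qquad|\xi|\le\Xi/2. \tag{1.9}$$

*The same estimates hold for $m^*$.*

**Proof.** *The path.* Put $v=|y_0-y_*|$. By continuity we may assume $v>0$. Choose $y_3\in\{y_2,y_2+2\}$ with $|y_3-y_0|\ge1$. Let $\mathcal C$ be symmetric about the real axis, with upper part

$$w=\gamma(y)+p(y),\qquad p(y)=\tfrac12\operatorname{sign}(y_*-y)\min(1,|y-y_*|),\qquad y\ge y_3 .$$

Join the two parts by horizontal segments and a vertical segment on $\operatorname{Re}w=R_1$, where $R_1$ is large and bounded. If $y_0<y_3$, we take $R_1-\operatorname{Re}w_0\in k_0+\frac12+\mathbf N$.

Then (1.7) applies, with $\chi=\chi(\xi)$. The sum ${\sum}'$ is empty unless $y_0<y_3$. In that case $\xi$ is bounded away from $0$, and the sum has boundedly many terms, each at most $r^Ce^{-cX}$.

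By Taylor's formula and (1.2), $\operatorname{Re}\eta\ge c$ on the three segments. Write $s=w-w_0$. On these segments $\operatorname{Re}s\le C+\max(b,0)\log(2+|y_0|)$. By Lemma 3 and the bounds on $t$, they contribute $O(e^{-ct})$. By Lemma 3 (ii), so does the part of $\mathcal C$ where $|\operatorname{Im}s|>r^{1/3}$. These statements persist if the integrand is multiplied by $X(1+|s|)^5$.

*The main part.* By (1.2), $\operatorname{Re}\eta''=O(y^{-4}\log y)$ within distance $1$ of $\gamma(y)$. Also $|u(y)-t|\ge c\,u(y)|p(y)|/y$. Since $\operatorname{Re}\eta(\gamma(y))=0$, Taylor's formula gives

$$tp(y)-X\operatorname{Re}\eta(w)=-\Big(\frac12+O\Big(\frac{\log y}y\Big)\Big)g(y).$$

Combine this with (S) and with Lemma 3 (i), used with a constant between $\psi$ and $\pi/2$. On the rest of $\mathcal C$ we obtain

$$|P(s)e^{-X\eta(w)}|\le Ce^{-c|y-y_0|-cg(y)},\qquad|s|\ge c\,(|y-y_0|+\min(v,1)). \tag{1.10}$$

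On the lower half, $|s|$ is at least $c|y-y_0|$ and the exponential decay holds in $|\operatorname{Im}s|$. On either half, powers of $1+|s|$ can therefore be absorbed by decreasing $c$.

To differentiate $m$, take $s$ as the variable of integration. This produces a factor $X(1-A'(\theta)\eta'(w_0+s))$. By (1.2) it is $O(X\xi|s|(1+|s|)^2)$, so it cancels the pole at $s=0$. Hence

$$|m-\chi|\le CJ_0+Ce^{-ct},\qquad|m'|\le CX\xi J_1+Ce^{-ct}, \tag{1.11}$$

where

$$J_0=\int_{y_3}^\infty\frac{e^{-c|y-y_0|-cg(y)}}{|y-y_0|+\min(v,1)}\,dy,\qquad J_1=\int_{y_3}^\infty e^{-c|y-y_0|-cg(y)}\,dy .$$

*The integrals.* Put $\Lambda=t/y_*$, $\lambda=\min(1,\Lambda)$, $\mu=\max(1,\sqrt\Lambda)$ and $\omega(z)=\min(z,z^2)$. By (1.4),

$$g(y)\ge c\min\{\Lambda\,\omega(|y-y_*|),\,t\}.$$

Since $\omega(z)\ge z-1$, it follows that

$$J_1\le C\mu^{-1}e^{-c\lambda v}+Ce^{-ct}. \tag{1.12}$$

If $\Lambda\ge1$, we split $J_0$ at $|y-y_0|=v/2$ and get $J_0\le C(J_1/v+e^{-c\Lambda\omega(v)}+e^{-ct})$. If $\Lambda<1$ and $v\ge1$, then $J_0\le J_1$. In both cases

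$$J_0\le\frac{Ce^{-c\lambda v}}{1+\lambda\mu v}+Ce^{-ct},\qquad v\ge1/\mu. \tag{1.13}$$

Since $\lambda y_*=\min(t,y_*)$, this proves (i).

For (ii), put $d=\Xi^2/(\lambda\mu)$. Then $\Xi/d\asymp\min(t,\sqrt{ty_*})$ and $X\Xi/\mu\asymp1/d$. Moreover $v\asymp|1/\xi-1/\Xi|$. We distinguish three ranges.

- For $\Xi/2\le\xi\le2\Xi$ we have $\lambda\mu v\asymp|\xi-\Xi|/d$, and (1.11)–(1.13) give (1.8). The set $v<1/\mu$, excluded in (1.13), has length $O(d)$ in $\xi$. There $m$ is bounded because $|m'|\le C/d$.
- For $\xi\ge2\Xi$ we have $e^{-c\lambda v}\le C\Xi^2$, which again gives (1.8).
- For $\xi\le\Xi/2$ we have $\lambda v\ge c\Xi/\xi$ and $\lambda\mu v\ge c\Xi/d$. This gives (1.9), and hence (1.8).

For $m^*$ the integrand has the extra factor $\eta(w_0+s)/\theta$. This factor is $O(1+|s|)$, and its $\xi$-derivative is $O(|s|(1+|s|)^3)$. So (1.11) holds with $X\xi+1$ in place of $X\xi$. The change matters only for $\xi<1/X$, where $J_1=O(e^{-ct})$. ∎

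**Definition.** The pair $(r,n)$ is *admissible at $x$* if $t\ge\log^3n$ and one of the following holds.

- (a) $\phi$ is regular, $\ell<\infty$, and $t\le(1-\varepsilon)T(nx)$.
- (b) $\ell=\infty$ and $t\le n^{1-\varepsilon}$.
- (c) $\rho\equiv0$ and $t\le\delta n$.
- (d) $\phi$ is not regular and $t\le n^{1/3}/\log^2n$.

**Lemma 5.** *For admissible pairs,* (S) *holds for all $\xi\in(0,\pi]$.*

**Proof.** (a) On $[y_1,\infty)$ the function $h$ decreases, and $-h'(y)\le b'/y$ with some $b'<1$. By (1.4) and (1.6), there are $\psi<\pi/2$ and $\varepsilon'>0$ such that $t|h'(y)|\le\psi$ for $y\ge\bar y:=(1-\varepsilon')y_*$. By (1.5), $t(h(y)-h(\bar y))\le\kappa g(y)$ for $y\le\bar y$, with some $\kappa<1/2$. Together these give (S) for $w_0=\gamma(y_0)$, $y_0\ge y_1$.

The remaining points $w_0$ form a bounded set. If $b>0$, the left side of (S) is negative for them. If $b=0$, it is at most $th(y)$. For $y_2\le y\le\bar y$ this is at most $\kappa g(y)$, since $h(y_2)$ is small and $g(y)\ge\varepsilon't$. For $y\ge\bar y$ we have

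$$th(y)\sim\frac{ty|h'(y)|}{\ell-3},\qquad\text{so}\qquad th(y)\le\tfrac23\psi y\le\psi|y-y_0| .$$

(b) The left side is at most $th(y)$, and $h$ decays faster than any power. So it is at most $1$ for $y\ge y_*/2$, and at most $\kappa g(y)$ for smaller $y$.

(c) The left side vanishes.

(d) Here $\rho$ is bounded below, so the left side is at most $Ct\log y$. For $y\le c_1y_*/\sqrt{\log n}$, with $c_1$ small, this is at most $\kappa g(y)$. For larger $y$ we have $ty^{-1}\log y\to0$, which settles the case $y_0<y/2$. If $y_0\ge y/2$, the left side is at most $Ct|y-y_0|/y$ by (1.4). ∎

**Lemma 6.** *If $0\le t\le\log^3n$, then $m(\xi(n^{2/5}))\to0$.*

**Proof.** Use the path of Lemma 4 with $p(y)\equiv1/2$. Then only the integral remains in (1.7), and $\operatorname{Re}\eta\ge0$ on the path.

For $|\operatorname{Im}w|\le n^{9/20}$ we have $X\operatorname{Re}\eta\ge cn^{1/10}$, while $|P(s)|\le e^{C\log^4n}$ by Lemma 3. Elsewhere $|\operatorname{Im}s|\ge n^{9/20}/2$, and Lemma 3 (ii) gives $|P(s)/s|\le|\operatorname{Im}s|^{-2}$. ∎

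The last lemma gives a lower bound. Note that $m$ depends on $n$ and $x$ only through $X$.

**Lemma 7.** *Let $X$ be large and $X^{1/4}\le t\le\delta X$. Suppose that either*

(i) *$w_0=\gamma(y_0)$ with $(1+\varepsilon)y_*\le y_0\le X$, or*

(ii) *$\xi$ is fixed and $y_0\ne0$ (constants may then depend on $\xi$).*

*Then*

$$\log(|m(\xi)|+2)\ge t\,(h(y_*)-\operatorname{Re}w_0)-\frac\pi2|y_0-y_*|-C\Big(ty_*h'(y_*)^2+\Big(1+\frac{y_*}t\Big)\log^2X\Big).$$

**Proof.** For $|s|\le X^3$, the integrand in (1.7) is $-e^{\Phi(w)}(1+O(X^6/r))$, where

$$\Phi(w)=t(w-w_0)+\log\Gamma(w_0-w)-X\eta(w).$$

Put $w_*=\gamma(y_*)$ and $\Lambda=t/y_*$. Differentiating $\eta(\gamma(y))=-i\xi(y)$ gives $X\eta'(w_*)=t(1+ih'(y_*))$. Hence

$$\Phi'(w_*)=O(t|h'(y_*)|+\log X).$$

On a disc $|w-w_*|\le\varepsilon_1y_*$ with $\varepsilon_1$ small, $\Phi''$ equals $-2i\Lambda$ up to a small relative error. So $\Phi'$ has a zero $\tilde w$ with $|\tilde w-w_*|\le C|\Phi'(w_*)|/\Lambda$, and

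$$\Phi(\tilde w)-\Phi(w_*)=O(|\Phi'(w_*)|^2/\Lambda).$$

By Stirling's formula, $\operatorname{Re}\Phi(\tilde w)$ is therefore at least the right side of the asserted inequality.

Let the upper half of $\mathcal C$ be the ray through $\tilde w$ with direction $e^{3\pi i/5}$, starting on the real axis. Let the lower half be its mirror image. In case (ii), indent the path to keep it at distance $1/4$ from the poles.

In case (i) all poles lie to the right of $\mathcal C$. In case (ii) those on the left have $k\le y_*/2$. For large $k$ we have $\operatorname{Re}\phi_k\ge1/(2ak)$, and for bounded $k$ we have $\operatorname{Re}\phi_k\ge c$. It follows that $|{\sum}'|\le1$.

With $w=y_*\zeta$ we have, on the path,

$$tw-X\eta(w)=ty_*(\zeta-1/\zeta+o(1)),$$

where $o(1)$ is small with $\delta$. Now $\operatorname{Re}(\zeta-1/\zeta)=(1-|\zeta|^{-2})\operatorname{Re}\zeta$. This is negative on the ray through $i$ with direction $e^{3\pi i/5}$, except at $i$. The term $\log\Gamma$ has derivative $O(\log X)$ along the path. Together with the estimate of $\Phi''$, this gives on the upper half

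$$\operatorname{Re}\Phi(w)\le\operatorname{Re}\Phi(\tilde w)-c\Lambda\min\{|w-\tilde w|^2,\ y_*|w-\tilde w|\},\qquad |s|\le X^3 .$$

The part $|s|>X^3$ is negligible, because there $|P(s)/s|\le C|s|^{-2}2^{-X^2}$. Laplace's method applies, with large parameter $ty_*$. The upper integral, and also the integral of its modulus, have exact order $\Lambda^{-1/2}e^{\operatorname{Re}\Phi(\tilde w)}$.

It remains to exclude cancellation with the lower half. In case (i), $|\Gamma(w_0-\bar w)/\Gamma(w_0-w)|$ is at most $1$ on the upper ray and at most $e^{-cy_*}$ near $\tilde w$. So the lower integral is much smaller.

In case (ii), the integrand at $\bar w$ is the conjugate of the integrand at $w$, multiplied near $\tilde w$ by $(-\bar w)^{2iy_0}(1+O(1/y_*))$. The ratio of the moduli of the two integrals is thus close to $e^{-\pi y_0}\neq1$. ∎

## 2. Iterated generalized Bernstein functions in the stable range

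Write $\alpha=k+\alpha'$ with an integer $k\ge0$ and $0<\alpha'\le1$. For $f$ on $[0,\infty)$, let $\|f\|_\alpha$ be the sum of the supremum norms of $f,\dots,f^{(k)}$ and the Hölder constant of order $\alpha'$ of $f^{(k)}$. The Lebesgue function and the worst-case error are

$$L_{r,n}(x):=\sum_j|K_j|,\qquad\mathcal E_\alpha(r,n;x):=\sup_{\|f\|_\alpha\le1}|D_{r,n}(f;x)-f(x)| .$$

Complex test functions may be used, since this only changes constants. In particular, testing with $e^{in\xi(\cdot-x)}$ gives

$$L_{r,n}(x)\ge|m(\xi)|,\qquad\mathcal E_\alpha(r,n;x)\ge c\,(1+n|\xi|)^{-\alpha}|m(\xi)-1|. \tag{2.1}$$

**Theorem 1.** *Uniformly in $x\in U$ and in pairs $(r,n)$ admissible at $x$,*

$$L_{r,n}(x)\asymp\log\log r,\qquad\mathcal E_\alpha(r,n;x)\asymp(n\log r)^{-\alpha/2}\log\log r .$$

**Proof.** By Lemma 5, the estimates (1.8) and (1.9) hold. Note that $n\Xi\asymp\sqrt{nt}$.

*The Lebesgue function.* Put $k_j=K_{[X]+j}$, with $K_j=0$ for $j<0$. The periodic function $\tilde m(\xi)=\sum k_je^{ij\xi}$ equals $\omega(\xi)m(\xi)$ on $[-\pi,\pi]$, where $\omega$ and $\omega'$ are bounded. By (1.8),

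$$\|\tilde m-\omega\chi\|_2^2\le Cd,\qquad\|\tilde m\|_2^2\le C\Xi,\qquad\|\tilde m'\|_2^2\le Ct^2/\Xi. \tag{2.2}$$

We claim that

$$\|\tilde m(\cdot+\tau)-\tilde m\|_2^2\le C\tau,\qquad 0<\tau\le1 .$$

For $\tau\ge d$ this follows from the first bound in (2.2). For $\tau<d$, (1.8) bounds the difference pointwise by

$$C\min\Big\{\frac\tau d,\ \frac d{\big||\xi|-\Xi\big|}\Big\}+C\tau,$$

and the integral of the square of this expression is $O(\tau)$.

Parseval's identity with $\tau=1/D$ now gives

$$\sum_{D\le|j|<2D}|k_j|^2\le C/D,\qquad D\ge1. \tag{2.3}$$

By Cauchy's inequality, each dyadic block contributes $O(1)$ to $\sum|k_j|$. By (2.2), so do the two ranges $|j|\le1/\Xi$ and $|j|\ge t^2/\Xi$. Between these ranges lie $O(\log t)$ blocks. Hence $L_{r,n}(x)\le C\log t$.

*The error.* Extend $f$ to $\mathbf R$ with comparable norm. Take its Littlewood–Paley decomposition $f=\sum_{k\ge0}f_k$, where $\|f_k\|_\infty\le C2^{-k\alpha}$ and $f_k$ has spectrum in $[-2^{k+1},2^{k+1}]$. The terms with $2^{k+3}>n\Xi$ contribute at most $C(n\Xi)^{-\alpha}(1+L_{r,n}(x))$ to the error.

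For each remaining $k$, choose a smooth cut-off $\chi_k$ equal to $1$ for $|\xi|\le2^{k+1}/n$ and to $0$ for $|\xi|\ge2^{k+2}/n$, with $|\chi_k'|\le Cn2^{-k}$. Put $g_k=(m-1)\chi_k$. The error for $f_k$ is at most $C\|f_k\|_\infty\|\hat g_k\|_1$. By Carlson's inequality and (1.9),

$$\|\hat g_k\|_1\le C(\|g_k\|_2\|g_k'\|_2)^{1/2}\le C\big(e^{-cn\Xi/2^k}+e^{-ct}\big).$$

Summing over $k$ gives $O((n\Xi)^{-\alpha})$.

*Lower bounds.* Consider

$$f_0(y)=e^{in\Xi(y-x)}\sum_{1\le k\le\Xi/(2d)}\frac{\sin(knd(y-x))}k .$$

This function is uniformly bounded and vanishes at $x$. By Bernstein's inequality, $\|f_0\|_\alpha\le C(n\Xi)^\alpha$. By (1.8),

$$|D_{r,n}(f_0;x)|=\Big|\sum_k\frac{m(\Xi+kd)-m(\Xi-kd)}{2k}\Big|\ge\frac12\log\frac\Xi d-C\ge c\log t .$$

Both lower bounds follow. ∎

## 3. Divergence and the best order of approximation

We first show that the constant in (1.3) is sharp.

**Theorem 2.** (i) *Let $\phi$ be regular with $\ell<\infty$, let $x\in U$, and let $(1+\varepsilon)T(nx)\le\log r\le\delta n$. Then $L_{r,n}(x)$ and $\mathcal E_\alpha(r,n;x)$ are at least $\exp(cn^{1/\ell})$.*

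(ii) *If $b>0$ and $\log r\ge\delta n$, then $\sup_{x\in U}\mathcal E_\alpha(r,n;x)\ge r^c$.*

**Proof.** (i) Put $\Theta=t|h'(y_*)|$. By (1.6), $\Theta\ge(1+\varepsilon)\pi/2$ and $y_*\Theta\ge cn^{1/\ell}$. For $y_0=(1+\varepsilon')y_*$, with $\varepsilon'$ small, (1.4) gives

$$t(h(y_*)-h(y_0))-\frac\pi2(y_0-y_*)\ge\varepsilon'y_*\Big((1-C\varepsilon')\Theta-\frac\pi2\Big)\ge c\,y_*\Theta .$$

The error term in Lemma 7 (i) is

$$O\big(y_*\Theta|h'(y_*)|+(1+y_*/t)\log^2n\big),$$

which is small compared with $y_*\Theta$. Now apply (2.1).

(ii) Put $E(X,\theta)=e^{-X\theta}-M(\theta)$. By (2.1), it suffices to find $X\in nU$ and $|\xi|\le\pi$ with $|m(\xi)|\ge r^c$. We use the two-constants theorem in two ranges of $t$.

*First let $t\ge C_1n$, with $C_1$ large.* Choose $X\in nU$ with $X\in\mathbf Z+\frac12$. By the maximum principle, $|E|\le N:=1+\max|m|$ for $\operatorname{Re}\theta\ge0$.

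For $\theta$ in the real segment $S=\eta([R+2,R+3])$, apply (1.7) on the line $\operatorname{Re}w=R+1$. There $\operatorname{Re}s\le-1$, so $|P(s)|\le2r^{-1}|1-s|^{-1}$. Hence $|E|\le Ce^{CX}/r$ on $S$.

Fix $\theta_0\in S$. The two-constants theorem, in the right half-plane slit along $S$, gives

$$|E(X,\theta_0+2\pi i)|\le(Ce^{CX}/r)^{\omega}N^{1-\omega}$$

with a fixed $\omega\in(0,1)$. On the other hand, $M$ has period $2\pi i$, so

$$E(X,\theta_0+2\pi i)-E(X,\theta_0)=-2e^{-X\theta_0}.$$

It follows that $N\ge r^c$.

*Now let $\delta n\le t\le C_1n$.* Fix $w_0=\gamma(\sqrt n)$ and regard $E$ as an entire function of $X$. Put $X_1=C_2t$, with $C_2$ so large that $X_1\ge2nx_2$ and Lemma 7 (i) applies at $X_1$. Then

$$\log|E(X_1,\theta)|\ge-th(\sqrt n)-Cn .$$

For complex $|X|\le2X_1$, apply (1.7) on the two rays from $R+1$ with directions $e^{\pm3\pi i/5}$. On them $|e^{-X\eta}|\le e^{Cn}$. Use Lemma 3 (i) where $\operatorname{Re}s\ge0$, and $|P(s)|\le|1-s|^{-1}$ elsewhere. This gives

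$$\log|E(X,\theta)|\le-th(\sqrt n)+Cn .$$

In the disc $|X|<2X_1$ slit along $nU$, the harmonic measure of the slit at $X_1$ is bounded below. The two-constants theorem therefore yields

$$\max_{X\in nU}\log|E(X,\theta)|\ge-th(\sqrt n)-Cn\ge ct\log n,$$

since $h(y)\sim-b\log y$. ∎

We come to the main result. For a sufficiently small fixed $\delta>0$, put

$$E_\alpha(n):=\min_{1\le r\le e^{\delta n}}\ \sup_{x\in U}\ \mathcal E_\alpha(r,n;x).$$

**Theorem 3.** *Let $\phi$ be as in* (0.2)*, with index $\ell$, and let $\alpha>0$.*

(i) *We have $E_\alpha(n)=n^{-\alpha(1-1/\ell)+o(1)}$.*

(ii) *If $\phi$ is regular with $\ell<\infty$, or if $\rho\equiv0$, then*

$$E_\alpha(n)\asymp n^{-\alpha(1-1/\ell)}\log n .$$

(iii) *If $b>0$, in particular for Szász operators, then*

$$\inf_{r\ge1}\ \sup_{x\in U}\ \mathcal E_\alpha(r,n;x)\asymp n^{-2\alpha/3}\log n .$$

**Proof.** The upper bounds follow from Theorem 1. In the cases (a)–(d) of admissibility we take $t$ of order $n^{1-2/\ell}$, $n^{1-\varepsilon}$, $n$ and $n^{1/3}/\log^2n$, respectively.

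We turn to the lower bounds. If $t\le\log^3n$, then Lemma 6 and (2.1) give an error of at least $cn^{-3\alpha/5}$. So assume $t\ge\log^3n$.

*Regular $\phi$ with $\ell<\infty$.* Choose $\varepsilon$ so that $(1+\varepsilon)T(nx_1)\le(1-\varepsilon)T(nx_2)$. If $t\le(1-\varepsilon)T(nx_2)$, then Theorem 1 at $x_2$ gives the required bound. Otherwise Theorem 2 (i) applies at $x_1$. For (iii), add Theorem 2 (ii).

*The case $\ell=\infty$.* The function $n^{-\alpha}\sin\pi ny$ has bounded norm and vanishes at all nodes. Hence $E_\alpha(n)\ge cn^{-\alpha}$. If $\rho\equiv0$, Theorem 1 covers all remaining $r$ and supplies the logarithm.

*Irregular $\phi$.* Here $b\le0$. Fix $\xi_1$ with $\rho(\xi_1)<\rho(0+)$ and $\operatorname{Im}A(-i\xi_1)\ne0$. This is possible because $\operatorname{Im}A(-i\xi)$ is real analytic and not identically zero. Put $\Delta=h(y_*)-\rho(\xi_1)$, so that $c\le\Delta\le C\log n$.

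If $t\Delta\ge2y_*$, then $t\ge X^{1/4}$, and Lemma 7 (ii) gives $|m(\xi_1)|\ge e^{ct}$. By (2.1) the error is large.

If $t\Delta<2y_*$, then $t\le Cn^{1/3}$ and $y_*\to\infty$. Moreover $t|h'(y)|\to0$ uniformly for $y\ge y_*/2$. Indeed, either $b=0$ and $yh'(y)\to0$, or $b<0$ and $\Delta\to\infty$.

Thus (S) holds for $w_0=\gamma(y_*/2)$ when $y\ge y_*/2$. For smaller $y$ it follows from (1.5) and $h'(y)\ge-1/(2y)$. Lemma 4 (i) and (2.1) now give an error of at least $c(nt)^{-\alpha/2}\ge cn^{-2\alpha/3}$. ∎

**Remark.** The function $n^{-\alpha}\sin\pi ny$ shows that no method using only the values $f(j/n)$ can beat the order $n^{-\alpha}$. Lupaş operators attain this order up to the factor $\log n$. The large values of $r$ involved are reached in $O(\log r)$ operator products, since $D_{2r,n}=2D_{r,n}-D_{r,n}^2$.

## 4. MSE for the density estimators

Let $\hat F_N$ be the empirical distribution function of $N$ independent observations. Their common density $f$ is concentrated on $[0,\infty)$, and $F$ is its distribution function. Consider

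$$\hat f_N(x):=\frac d{dx}D_{r,n}(\hat F_N;x)=n\sum_jK_j^*\,\Delta\hat F_N\Big(\frac jn\Big),\qquad K_j^*:=\sum_{i>j}\partial_XK_i, \tag{4.1}$$

where $\Delta$ now denotes the forward difference in $j$. This estimator depends only on the histogram with cells of width $1/n$. For Szász operators, $(B_nF)'$ is the Kantorovich transform of $F'$, so (4.1) is the estimator (4.1) of [5].

**Theorem 4.** *Let $\|f\|_\alpha<\infty$, and let $(r,n)$ be admissible at $x\in U$. Then, with $C$ depending also on $\|f\|_\alpha$,*

$$|E\hat f_N(x)-f(x)|\le C(n\log r)^{-\alpha/2}\log\log r,\qquad\operatorname{Var}\hat f_N(x)\le\frac{C\sqrt{n\log r}}N .$$

*If in addition $\log r=o(n)$, then*

$$\operatorname{Var}\hat f_N(x)=(f(x)+o(1))\,\frac{\sqrt{2n\log r}}{\pi\sigma(x)N},\qquad n\to\infty .$$

**Proof.** From (4.1),

$$\sum_jK_j^*e^{i(j-X)\xi}=\frac{i\xi}{e^{i\xi}-1}\,m^*(\xi),$$

and the first factor on the right is smooth on $[-\pi,\pi]$. By Lemma 4, the first part of the proof of Theorem 1 applies to $K_j^*$. It gives (2.2), (2.3) and $\sum|K_j^*|\le C\log t$.

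Put $\bar f_j=n\Delta F(j/n)$. The functional $f\mapsto E\hat f_N(x)=\sum K_j^*\bar f_j$ has norm at most $\sum|K_j^*|$, and it maps $e^{in\xi(\cdot-x)}$ to $m^*(\xi)$. The second part of that proof therefore gives the bound for the bias.

The cell counts are multinomial, so

$$\operatorname{Var}\hat f_N(x)=\frac nN\sum_j(K_j^*)^2\bar f_j-\frac1N\big(E\hat f_N(x)\big)^2 .$$

By (2.2), $\sum(K_j^*)^2\le C\Xi$. If $t=o(n)$, then $\Xi\to0$ and $d=o(\Xi)$, so Parseval's identity gives $\sum(K_j^*)^2\sim\Xi/\pi$.

By (2.3), the terms with $|j-X|\ge n^{3/4}$ contribute $O(n^{-3/4})=o(\Xi)$. For the other terms $\bar f_j=f(x)+o(1)$. Finally $n\Xi\sim\sqrt{2nt}/\sigma(x)$. ∎

Suppose now that $\phi$ is regular with $\ell<\infty$, or that $\rho\equiv0$. With a small constant $c_1>0$, choose

$$\log r\sim c_1n^{1-2/\ell},\qquad n^{1-1/\ell}\asymp(N\log^2N)^{1/(2\alpha+1)} .$$

Theorem 4 then gives, uniformly on $U$,

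$$E\big(\hat f_N(x)-f(x)\big)^2=O\big(N^{-2\alpha/(2\alpha+1)}(\log N)^{2/(2\alpha+1)}\big).$$

This is the minimax rate [15], apart from the logarithm. Up to logarithms, the number of cells per unit length is $N^{3/(4\alpha+2)}$ for Szász operators and $N^{1/(2\alpha+1)}$ for Lupaş operators. With fixed $r=\alpha/2$, the choice in [5] is $N^{2/(2\alpha+1)}$.
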